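# Lower Bounds on Subadditive Duals for Every Small Semidefinite Lift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morán, Dey and Vielma gave a strong subadditive dual for conic mixed-integer programs. We ask whether a well-chosen formulation can make dual certificates short, and we give a negative answer for semidefinite formulations whose auxiliary variables are continuous. There are a constant $\delta>0$ and explicit stable set problems in $N$ variables such that every formulation of this kind of size at most $2^{N^\delta}$ has an objective with two properties. First, no optimal dual function can be computed by $2^{N^\delta}$ nondecreasing operations of arity $N^\delta$ from conic multipliers that eliminate the auxiliary variables. Second, every branch-and-cut proof with general splits and split cuts in the original variables has more than $2^{N^\delta}$ nodes. The same holds for the traveling salesman problem. No complexity assumption is used.

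## 1 Introduction

A bound for an integer program is usually produced in two stages. One first writes a convex formulation of the feasible set, often with many auxiliary variables. Then, for the objective at hand, one closes the remaining gap by rounding and branching. Morán, Dey and Vielma [23] placed both stages in one duality theory. Under a strict feasibility condition, later weakened in [19], the optimal value of a conic mixed-integer program is certified by a subadditive function. For bounded integer programs, this function can be built from conic multipliers and the rounding functions of integer linear programming [27]. These theorems do not say how long the certificate must be. One may hope that a sufficiently strong conic formulation leaves little rounding to do.

Two kinds of negative results are known.

1. *A formulation alone does not suffice.* The cut, stable set and traveling salesman polytopes have no small linear [10] or semidefinite [21] lifts. See [20] for recent bounds on approximate lifts, and [3] for linear formulations with few integer variables.
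2. *Rounding and branching do not suffice for particular formulations.* This is known for Chvátal–Gomory cuts [25], split cuts [6], general branching [8, 13], and cutting planes combined with the semidefinite Lovász–Schrijver rules [28].

Neither kind excludes a combination of the two stages. The matching polytope has no small linear lift [26], yet its degree formulation has a short dual function for every objective. Conversely, any fixed hard instance becomes trivial when one inequality is added to the formulation.

We prove a lower bound for the combination. The formulation is any small semidefinite system with continuous auxiliary variables. It is chosen before the objective, and rounding and branching take place in the original variables. To our knowledge, no superpolynomial bound was known in this model, even for linear formulations. The proof rests on a statement valid for every cone: if one particular stable set problem has short certificates for all objectives, then rounding and branching can be eliminated, leaving a small approximate lift of the cut polytope.

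Section 2 contains the definitions and the main results. In Section 3, we turn both kinds of certificate into monotone computations, following [25, 13]. Section 4 supplies three further ingredients: (i) the bound of [21] in approximate form, (ii) the graph, and (iii) two lemmas on spread sets. Section 5 proves the main results. Section 5.1 adapts the lifting method of [12, 22, 7], and Section 5.2 contains the main new step, which links that method to the size of lifts. Section 6 discusses the limits of the results.

## 2 Notation, definitions and main result

Let $K\subseteq\mathbb R^m$ be a closed, pointed, full-dimensional convex cone with dual cone $K_*$. We write $a\succeq_K b$ for $a-b\in K$, and $[q]=\{1,\dots,q\}$. Let $S\subseteq\{0,1\}^N$ be nonempty.

**Definition 1 (Formulation).** A *formulation* of $S$ is a system $Ax+B\omega\succeq_K b$, with real data, whose relaxation
$$Q=\{x\in\mathbb R^N:\ Ax+B\omega\succeq_K b\text{ for some real vector }\omega\}$$
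satisfies $Q\cap\mathbb Z^N=S$. Its *size* is $m$. It is *semidefinite* if $K$ is a product of orthants, Lorentz cones and positive semidefinite cones.

For $c\in\mathbb Z^N$, the primal problem and its dual from [23] are
$$(\mathcal P)\qquad z^*=\min\{c^Tx:\ Ax+B\omega\succeq_K b,\ x\in\mathbb Z^N\},$$
$$(\mathcal D)\qquad \sup\{g(b):\ g(\pm A^i)=\pm c_i,\ \ \bar g(\pm B^j)=0,\ \ g(0)=0,\ \ g\in\mathcal F\}.$$
Here $A^i$ and $B^j$ range over the columns, $\bar g(a)=\limsup_{t\downarrow0}g(ta)/t$, and $\mathcal F$ consists of the subadditive functions $\mathbb R^m\to\mathbb R$ that are nondecreasing with respect to $K$.

**Definition 2 (Monotone program).** A *monotone program* of length $s$ and arity $n$ is a list $f_1,\dots,f_s$ of real functions on some $\mathbb R^l$. Each $f_j$ is either a coordinate function, called an *input*, or has at most $n$ earlier *predecessors* such that
$$f_j(\zeta)<f_j(\zeta')\ \Longrightarrow\ f_i(\zeta)<f_i(\zeta')\text{ for some predecessor }f_i.\tag{1}$$
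The program computes $f_s$.

Condition (1) holds whenever $f_j$ is a nondecreasing function of its predecessors; compare [17]. Thus sums, positive multiples, maxima, ceilings and arbitrary nondecreasing functions of $n$ rows are all allowed. By induction, every $f_j$ is nondecreasing.

**Definition 3 (Length of a dual function).** A function $g$ has *length at most $s$ in arity $n$* if $g(a)=f(\lambda_1^Ta,\dots,\lambda_l^Ta)$, where $\lambda_i\in K_*$, $\lambda_i^TB=0$, and $f$ is computed by a monotone program of length at most $s$ and arity $n$.

If the formulation includes a bounded rational linear formulation of $S$ in $x$, then $(\mathcal D)$ has an optimal solution of finite length, namely a Chvátal function [5, 2].

**Definition 4 (Branch-and-cut proof).** A *branch-and-cut proof* for $c$ is a rooted tree of convex sets whose root is $Q\cap\{c^Tx\le z^*-1\}$ and whose leaves are empty. Each inner node $Q'$ has a split $(\alpha,\gamma)\in\mathbb Z^N\times\mathbb Z$, with sides $Q'\cap\{\alpha^Tx\le\gamma\}$ and $Q'\cap\{\alpha^Tx\ge\gamma+1\}$. Either the two sides are its children, or it has one child, obtained by adding a linear inequality in $x$ that is valid for both sides.

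Coefficients are unrestricted, and Chvátal–Gomory cuts are a special case.

In Section 4.2 we construct, in time polynomial in $n$, a graph $G_n$ with $N=n^{O(1)}$ vertices. Let $S_n$ be the set of incidence vectors of its stable sets. Throughout, $n$ is sufficiently large and implied constants are absolute.

**Theorem 1 (Main result).** *For every semidefinite formulation of $S_n$ of size at most $2^{n^{1/8}}$, there is $c\in\mathbb Z^N$ with $\|c\|_\infty\le n^{18}$ such that:*

1. *No function $g$ feasible for $(\mathcal D)$ with $g(b)>z^*-1$ has length at most $2^{n^{1/8}}$ in arity $n$.*
2. *Every branch-and-cut proof for $c$ has more than $2^{n^{1/8}}$ nodes.*

A *certificate of size $s$* for $c$ is either a feasible $g$ with $g(b)>z^*-1$ and length at most $s$ in arity $n$, or a branch-and-cut proof with at most $s$ nodes. Let $d=\binom n2$, and write the cut polytope as
$$C_n=\operatorname{conv}\{(\sigma_i\sigma_j)_{i<j}:\ \sigma\in\{\pm1\}^n\}\subseteq[-1,1]^d.$$
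We derive Theorem 1 from the following result, in which the cone is arbitrary.

**Theorem 2 (Elimination of certificates).** *Let $2\le s\le2^{\sqrt n}$. Suppose a formulation of $S_n$ over $K$ has a certificate of size $s$ for every $c\in\mathbb Z^N$ with $\|c\|_\infty\le n^{18}$. Then some set $R$ with*
$$(1-1/n)\,C_n\subseteq R\subseteq(1+1/n)\,C_n\tag{2}$$
*is a projection of a conic system over $K^M\times\mathbb R_+^{2d}$, where $M=s^{O(\log^5n)}$.*

### 2.1 Other primal problems

The graph $G_n$ is built for the proof, but the bound passes to other problems in their usual variables.

**Theorem 3.** *Theorem 1, without the bound on $\|c\|_\infty$, also holds for the following sets, each in dimension $n^{O(1)}$:*

1. *the edge incidence vectors of the tours of a complete graph;*
2. *the edge incidence vectors of the cuts of an explicit graph;*
3. *the $0/1$ solutions of an explicit knapsack inequality.*

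The proof is in the Appendix (Section 7).

## 3 From weak duality to monotone programs

Split the $N$ coordinates into two parts. Let $\mathcal A$ and $\mathcal B$ be the sets of $0/1$ vectors supported on the first and second part, respectively. Interpolation across such a partition comes from [25, 11, 16]. The next lemma is the argument of Gläser and Pfetsch [13], adapted to real inputs.

**Lemma 1.** *Consider a binary tree with $\ell$ leaves that branches on disjunctions "$\alpha^Tx\le\gamma_0$ or $\alpha^Tx\ge\gamma_1$", with real data, each satisfied by all $0/1$ vectors. Suppose a finite system $Hx\ge h$, together with the branching inequalities, is infeasible at every leaf. Put $\beta=4(N+1)$. Then a monotone program of arity 2 and length at most $\beta\ell^{\log_2(\beta+1)}$ computes a $\{0,1\}$-valued function $f$ with*
$$f(Hx)=0\quad(x\in\mathcal A),\qquad f(h-Hx')=1\quad(x'\in\mathcal B).$$

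*Proof.* We use induction on $\ell$. If $\ell=1$, Farkas' lemma gives $\lambda\ge0$ with $\lambda^TH=0$, $\lambda^Th>0$ and at most $N+1$ nonzero entries. Let $f(\zeta)=1$ exactly when $\lambda^T\zeta>0$. This takes length at most $\beta$.

Now let $\ell>1$. After negating $\alpha$ if necessary, the root's branches $\alpha^Tx\ge\gamma_1$ and $-\alpha^Tx\ge-\gamma_0$ have $\ell_1\le\ell_2$ leaves, respectively. Induction gives functions $f'(\zeta,t)$ and $f''(\zeta,t)$, of lengths $s_1$ and $s_2$, where $t$ corresponds to the added row.

Form a decreasing list $t_0>t_1>\cdots$ of $2^{N+1}$ numbers. It consists of the values $\alpha^Tx$ for $x\in\mathcal A$, followed by padding values smaller than every $\gamma_0-\alpha^Tx'$ with $x'\in\mathcal B$. Let $J(\zeta)$ be the least index with $f'(\zeta,t_J)=0$, or the last index if there is none. Set
$$f(\zeta)=f''(\zeta,-t_{J(\zeta)}).$$

If $\zeta=Hx$, then $t_J\ge\alpha^Tx$, so $f(\zeta)\le f''(Hx,-\alpha^Tx)=0$. If $\zeta=h-Hx'$, then either $t_J$ is padding, or $t_J=\alpha^Tx<\gamma_1-\alpha^Tx'$ for some $x\in\mathcal A$. Since $x+x'$ satisfies the disjunction, both cases give $t_J\le\gamma_0-\alpha^Tx'$. Hence $f(\zeta)=1$.

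We compute $J$ by binary search. Let $J_i$ be the number formed by the first $i$ of its $N+1$ binary digits. Then $J_0=0$ and
$$J_{i+1}=2J_i+f'(\zeta,\theta),\qquad\theta=t_{(2J_i+1)2^{N-i}-1}.$$
For each function $\varphi$ in the program for $f'$, put $\tilde\varphi(\zeta)=4J_i(\zeta)+\arctan\varphi(\zeta,\theta)$. The function $\tilde\varphi$ orders points lexicographically by $(J_i,\varphi)$, and $\theta$ depends only on $J_i$. So (1) holds with the following choices.

- If $\varphi$ has predecessors, use their modified copies.
- If $\varphi$ is a coordinate of $\zeta$, use $J_i$ and that coordinate.
- If $\varphi$ is constant or is the input $t$, use $J_i$.
- For $J_{i+1}$, use $\tilde f'$.

Finally, $-t_J$ is nondecreasing in $J$. The total length is at most $1+(N+1)(2s_1+1)+s_2\le\beta s_1+s_2$. For $a=\log_2(\beta+1)$, convexity gives $(\ell_1+\ell_2)^a-\ell_2^a\ge(2^a-1)\ell_1^a=\beta\ell_1^a$, which completes the induction. □

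**Proposition 1.** *Suppose $c$ has a certificate of size $s\ge2$, and let $Q_0\subseteq Q$ be a polytope. Then there is a system $Hx\ge h$, each row of which is valid for $Q_0$ or is the inequality $c^Tx\le z^*-1$, with the following property. A monotone program of arity $n$ and length $s^{O(\log N)}$ computes a function $f$ such that*
$$f(Hx)<f(h-Hx')\quad\text{whenever }x\in\mathcal A,\ x'\in\mathcal B,\ c^T(x+x')\le z^*-1.$$

*Proof.* For a dual function $g$, use $f$ from Definition 3 and the rows $\lambda_i^TAx\ge\lambda_i^Tb$, which are valid for $Q$. Subadditivity gives
$$f(Hx)=g(Ax)\le c^Tx<g(b)-c^Tx'\le g(b)-g(Ax')\le g(b-Ax')=f(h-Hx').$$

A branch-and-cut proof remains valid when $Q$ is replaced by $Q_0$. We simulate its cuts by branching, as in [1]. For a cut $a^Tx\le a_0$, choose $\varepsilon>0$ so small that every $0/1$ vector satisfies $a^Tx\le a_0$ or $a^Tx\ge a_0+\varepsilon$, and branch on this disjunction. On the second branch, the split that justified the cut produces two empty leaves. The resulting tree has at most $2s$ leaves. Apply Lemma 1 to a description of $Q_0$ together with $c^Tx\le z^*-1$. □

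## 4 Preliminary results for proving the lower bound

### 4.1 Approximate lifts of the cut polytope

Averaging over all $\sigma$ with a prescribed value of $\sigma_i\sigma_j$ shows that $C_n$ contains every signed unit vector. Hence
$$\{u:\|u\|_1\le1\}\subseteq C_n.\tag{3}$$

The *psd rank* of a matrix is the least order of positive semidefinite matrices $U_i,V_j$ whose inner products $\langle U_i,V_j\rangle$ are its entries. A *pseudo-density of degree $t$* is a function $\psi$ on a cube such that, under the uniform measure, $\mathbb E\psi=1$ and $\mathbb E\psi p^2\ge0$ for all polynomials $p$ of degree at most $t/2$.

**Theorem 4 ([21], Theorems 3.8 and 5.3).**

1. *Let $\varphi:\{\pm1\}^t\to[0,1]$ and $0<\varepsilon\le1$. Suppose $\mathbb E\psi\varphi<-\varepsilon$ for a pseudo-density $\psi$ of degree $t$. For $n\ge2t$, the matrix $(\varphi(\sigma_J))$, indexed by $t$-subsets $J\subseteq[n]$ and by $\sigma\in\{\pm1\}^n$, has psd rank at least*
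$$\Big(\frac{c_0\,\varepsilon n}{t^3\|\psi\|_\infty\log n}\Big)^{t/4}\Big(\frac{\varepsilon}{\|\psi\|_\infty}\Big)^{3/2}\sqrt{\mathbb E\varphi},$$
*where $c_0>0$ is absolute.*
2. *For odd $t\ge3$, there is a pseudo-density $\psi$ of degree $t$ on $\{\pm1\}^t$ with $\mathbb E\,\psi\cdot(\sum_i\sigma_i)^2=0$ and $\|\psi\|_\infty\le t^{3/2}$.*

**Corollary 1.** *If $R$ satisfies (2) and is a projection of the solution set of a linear matrix inequality of order $\ell$, then $\ell\ge2^{n^{1/7}}$.*

*Proof.* Let $t$ be the least odd integer that is at least $n^{1/7}$. For $|J|=t$, the inequality $(\sum_{i\in J}\sigma_i)^2\ge1$ shows that $-2\sum_{\{i,j\}\subseteq J}u_{ij}\le t-1$ on $C_n$. Put $R'=R/(1-1/n)$, so that $C_n\subseteq R'\subseteq\frac{n+1}{n-1}C_n$. Then
$$t-\tfrac12+2\sum_{\{i,j\}\subseteq J}u_{ij}\ge0\quad\text{on }R'.$$

We use the standard factorization argument [14, 10]. Restricted to the affine hull of its solutions and to its minimal face, the matrix inequality is strictly feasible. Conic duality then expresses each displayed function as a nonnegative constant plus an inner product of the constraint matrix with a positive semidefinite matrix. Evaluating at lifts of the vertices of $C_n$, we see that the matrix $\big((\sum_{i\in J}\sigma_i)^2-\frac12\big)$ has psd rank at most $\ell+1$.

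Apply Theorem 4 with $\varphi=((\sum_i\sigma_i)^2-\frac12)/t^2$ and $\varepsilon=1/(4t^2)$. We obtain
$$\ell+1\ge\Big(\frac{c_0n}{4t^{13/2}\log n}\Big)^{t/4}t^{-O(1)}\ge2^{t+1}.\qquad\square$$

### 4.2 The graph $G_n$

We encode a cut in the averages of many signs. We then verify the encoding by local checks, so that a few variables reveal nothing about the cut. Finally, we access the variables of these checks through pointers.

**Signs.** Let $k=n^{12}$ and $I=[d]\times[4k]$, ordered block by block. For $v\in\mathbb R^I$, define $\operatorname{av}(v)\in\mathbb R^d$ by
$$\operatorname{av}(v)_j=\frac1{2k}\sum_{t=1}^{4k}v_{j,t}.$$
For $u\in\mathbb R^d$, define $\hat u\in\mathbb R^I$ by $\hat u_{j,t}=u_j/2$, so that $\operatorname{av}(\hat u)=u$. Let
$$V=\{v\in\{\pm1\}^I:\ \operatorname{av}(v)\text{ is a vertex of }C_n\}.$$
Each block of a vector in $V$ has $k$ or $3k$ negative entries. Any assignment of at most $k$ signs extends to a vector in $V$.

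**Local checks.** Let $\Lambda\subseteq\mathbb Z^d$ be the lattice of vectors congruent modulo 2 to the incidence vector of a cut of the complete graph on $[n]$. Let $\Gamma=\mathbb Z^d/2k\Lambda$. The number of negative entries in a block lies in $[0,4k]$. Hence $v\in V$ exactly when the vector of these numbers equals $k\mathbf 1$ in $\Gamma$. We can write this condition as $\sum_{i\in I}\gamma_i(v_i)=0$, with functions $\gamma_i:\{\pm1\}\to\Gamma$.

As in Tseitin's formulas [29] and in private summation protocols [4], introduce a flow $\phi_{ii'}\in\Gamma$ for each pair $i<i'$ in $I$, and require
$$\sum_{i'>i}\phi_{ii'}-\sum_{i'<i}\phi_{i'i}=\gamma_i(v_i)\qquad(i\in I).\tag{4}$$
Encode each flow by $d\lceil\log_24k\rceil$ bits. Equation $i$ can be checked by a Boolean circuit of size $n^{O(1)}$ that reads $v_i$ and the flows incident with $i$. Introducing one bit per gate turns the circuit into clauses with at most three literals, each containing a gate bit.

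Call the flow and gate bits *hidden*. Replace each hidden bit by three copies, colored 1, 2 and 3, and add two-literal clauses forcing them to be equal. In each original clause, use different colors for the hidden literals. We obtain a formula $\Phi(v,w)$ with hidden bits $w\in\{0,1\}^E$, where $|E|=n^{O(1)}$. Every clause contains at most one sign, and between one and three hidden bits of distinct colors.

Each $e\in E$ has an *owner* $o(e)\in I$. The index $i$ owns the bits of circuit $i$ and of the flows $\phi_{ii'}$ with $i'>i$.

**Lemma 2.**

1. *A sign vector $v$ extends to a solution of $\Phi$ if and only if $v\in V$.*
2. *Let $(v,w)$ solve $\Phi$, let $F\subseteq E$, and let $v'\in V$ agree with $v$ on $o(F)$. Then some solution $(v',w')$ has $w'_F=w_F$.*

*Proof.* The left sides of (4) sum to zero. Conversely, demands that sum to zero can be routed along a star. This proves (1).

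For (2), the differences $\gamma_i(v_i')-\gamma_i(v_i)$ sum to zero and vanish on $o(F)$. Route them along a star in $I\setminus o(F)$, and recompute the gate bits there. No flow incident with $o(F)$ changes. □

**Pointers.** Let $q=n^2|E|$, and call the elements of $E\times[q]$ *cells*. A *selector* is a pair $\xi=(v,p)\in\{\pm1\}^I\times[q]^E$. A *table* is a vector $y\in\{0,1\}^{E\times[q]}$. Together they specify the hidden bits $w_e=y_{e,p_e}$.

We use three kinds of *tests*, each of which is a set of variables:

- for each $i\in I$, the sign $v_i$;
- for each clause $C$, its sign, if it has one, and the pointers $p_e$ of its hidden bits;
- for each clause $C$ and each choice $a=(a_e)$ of those pointers, the entries $y_{e,a_e}$.

A vertex of $G_n$ is a test together with an assignment to its variables. Two vertices are adjacent if they give different values to a common variable. In addition, a vertex of the second kind for $C$, with pointer values $a$, is adjacent to a vertex of the third kind for $(C,a)$ if together they falsify $C$.

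Let $\chi(\xi,y)=\chi_1(\xi)+\chi_2(y)$ be the incidence vector of the vertices that agree with $(\xi,y)$. Here $\chi_1$ is supported on the first two kinds and $\chi_2$ on the third. This is the partition used in Section 3. Since a test contains at most one sign, $\chi_1(v,p)$ extends to an affine function of $v\in\mathbb R^I$ for each fixed $p$.

Let $n_0$ be the number of tests. The vertices of each test form a clique. So the stable sets with $n_0$ vertices are exactly the vectors $\chi(\xi,y)$ for which $(v,w)$ solves $\Phi$.

**Objectives.** For $u^*\in[-1,1]^d$, let $\mu=\mu_{u^*}$ be the product distribution on selectors under which $\mathbb Ev=\hat u^*$ and $p$ is uniform. Each sign takes each value with probability at least $1/4$. Let $\nu$ be the uniform distribution on tables.

**Proposition 2.** *If $u^*\in[-1,1]^d\setminus(1+1/n)C_n$, there are $c\in\mathbb Z^N$ with $\|c\|_\infty\le n^{18}$ and a set $X_0$ of selectors with $\mu(X_0)\ge1/2$ such that $c^T\chi(\xi,y)\le z^*-1$ for all $\xi\in X_0$ and all $y$.*

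*Proof.* Choose $a'$ with $\min_{C_n}a'^Tu=-1$ and $a'^Tu^*<-1-1/n$. By (3), $\|a'\|_\infty\le1$. Round $n^3a'$ to a nearest integer vector $a$, and put $a_0=\min_{C_n}a^Tu$. Then $\|a\|_\infty\le n^3$ and $a^Tu^*\le a_0-(n^2-d)\le a_0-1$.

Give every vertex the cost $-W$, where $W=2n^3|I|+1$. Add $a_jv_{j,t}$ to the cost of the vertex of the first kind that assigns the value $v_{j,t}$. By the choice of $W$, an optimal stable set has $n_0$ vertices. Therefore
$$z^*=-Wn_0+2ka_0,\qquad c^T\chi(\xi,y)=-Wn_0+2k\,a^T\operatorname{av}(v).$$
Under $\mu$, the variable $a^T\operatorname{av}(v)$ has mean $a^Tu^*$ and variance at most $n^6d/k\le1/2$. By Chebyshev's inequality, $X_0=\{\xi:a^T\operatorname{av}(v)<a_0\}$ has measure at least $1/2$. The conclusion follows because $c$ is integral. □

### 4.3 Spread sets

Fix an integer $r$ with $2\le r\le n$, and put
$$D=2r+r\lceil\log_2(1+4q|E|)\rceil=O(r\log n).$$

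A *pattern* $\pi$ consists of a set $F\subseteq E$, values of the pointers in $F$, and values of the signs in $o(F)$. Its *size* is $|F|$. Let $\Xi_\pi$ be the set of selectors that agree with it, and write $y[\pi]=(y_{e,p_e})_{e\in F}$.

For $\rho\in\{0,1\}^F$, the pair $(\pi,\rho)$ is *consistent* if some solution $(v,w)$ of $\Phi$ has the signs of $\pi$ and $w_F=\rho$. Consistency is preserved under restriction. By Lemma 2, it also has the following extension property.

> **(E)** If $(\pi,\rho)$ is consistent and $\pi'$ extends $\pi$ and has size at most $k$, then $(\pi',\rho')$ is consistent for some extension $\rho'$ of $\rho$.

The number of pairs $(\pi,\rho)$ of size at most $r$ is at most $(1+4q|E|)^r\le2^{D-2r}$.

**Definition 5 (Good rectangle).** Let $\pi$ have size at most $r$. A set $X\subseteq\Xi_\pi$ is *$\pi$-spread* if $\mu(X\mid\Xi_\pi)\ge2^{-r}$ and
$$\mu(p_{F'}=a\mid X)\le(2/q)^{|F'|}\quad\text{for all }F'\subseteq E\setminus F\text{ and }a\in[q]^{F'}.$$
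A rectangle $X\times Y$ is *good* if, for some consistent $(\pi,\rho)$, the set $X$ is $\pi$-spread, $\nu(Y)\ge2^{-D}$, and $y[\pi]=\rho$ for all $y\in Y$.

The next two lemmas are versions of the density and full-range lemmas used in [12, 22].

**Lemma 3.** *Every set $X$ with $\mu(X)\ge2^{-r}$ contains a $\pi$-spread set for some $\pi$.*

*Proof.* Among all patterns, choose $\pi$ to maximize $2^{-|F|}\mu(X\mid\Xi_\pi)$. Comparison with the empty pattern gives $|F|\le r$ and $\mu(X\mid\Xi_\pi)\ge2^{-r}$. The set $\Xi_\pi\cap\{p_{F'}=a\}$ is a disjoint union of sets $\Xi_{\pi'}$ with $\pi'$ of size $|F|+|F'|$. So the density of $X$ in it is at most $2^{|F'|}\mu(X\mid\Xi_\pi)$. By Bayes' rule, $X\cap\Xi_\pi$ is $\pi$-spread. □

A set of tables *shatters* a set of cells if it realizes every assignment to those cells.

**Lemma 4.** *If $X$ is $\pi$-spread and $\nu(Y)\ge2^{-D}$, then $Y$ shatters $P_\xi=\{(e,p_e):e\notin F\}$ for some $\xi=(v,p)\in X$.*

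*Proof.* Let a random set $U$ contain each cell independently with probability $\varepsilon=1/(2D+2)$. Put $Z=\varepsilon^{-|E\setminus F|}\mu(P_\xi\subseteq U\mid X)$. Then $\mathbb EZ=1$. For independent $\xi,\xi'$ drawn from $\mu(\cdot\mid X)$,
$$\mathbb EZ^2=\mathbb E\,\varepsilon^{-|P_\xi\cap P_{\xi'}|}\le\sum_{F'\subseteq E\setminus F}\Big(\frac2{\varepsilon q}\Big)^{|F'|}\le e^{4(D+1)/n^2}<2.$$
So $U$ contains some $P_\xi$ with probability greater than $1/2$.

A union of $D+1$ independent copies of $U$ includes each cell independently with probability at most $1/2$. Hence the fraction of all sets of cells that contain no $P_\xi$ is less than $2^{-D}$. By Pajor's lemma [24], $Y$ shatters at least $|Y|$ sets, which is a fraction at least $2^{-D}$. One of these sets contains some $P_\xi$. □

## 5 The lower bound

We show first that a short monotone program has an input that separates a good rectangle. We then show that a small family of affine maps detects every half-space containing such a rectangle.

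### 5.1 A short program yields a good rectangle

**Proposition 3.** *Let $\mu(X_0)\ge1/2$. Suppose a monotone program of arity $n$ and length $\ell\le2^{r-2}$ computes $f$, and*
$$f(H\chi_1(\xi))<f(h-H\chi_2(y))\quad\text{for all }\xi\in X_0\text{ and all }y.$$
*Then some row of $Hx\ge h$ is violated by every point of $\chi(X\times Y)$, for some good rectangle with $X\subseteq X_0$.*

*Proof.* For the $j$th function of the program, put
$$\Delta_j=\{(\xi,y):\ f_j(H\chi_1(\xi))<f_j(h-H\chi_2(y))\}.$$
For fixed $j$, the sections $\Delta_j(\xi)=\{y:(\xi,y)\in\Delta_j\}$ are totally ordered by inclusion. If $f_j$ is an input, $\Delta_j$ consists of the pairs that violate the corresponding row. Otherwise, by (1), $\Delta_j$ is covered by the sets of its predecessors.

*Removing exceptions.* Start with $X^0=X_0$ and with $Y^0$ the set of all tables. Suppose $X^{j-1}$ and $Y^{j-1}$ are defined. For each pattern $\pi$ of size at most $r$, let $Y_{j,\pi}$ be the largest of the nested sets
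$$Y^{j-1}\cap\bigcap_{\xi\in X}\Delta_j(\xi),\qquad X\subseteq X^{j-1}\text{ is }\pi\text{-spread}.$$
If there is no such $X$, let $Y_{j,\pi}=\emptyset$.

Let $X^j$ consist of those $\xi\in X^{j-1}$ for which some $\pi$ of size at most $r$ satisfies
$$\xi\in\Xi_\pi\quad\text{and}\quad\Delta_j(\xi)\cap Y^{j-1}\subseteq Y_{j,\pi}.\tag{5}$$
Then $\mu(X^{j-1}\setminus X^j)<2^{-r}$. Otherwise, by Lemma 3, this difference would contain a $\pi$-spread set, and its member with the smallest section would satisfy (5).

Put $Y_{j,\pi,\rho}=\{y\in Y_{j,\pi}:y[\pi]=\rho\}$. Obtain $Y^j$ from $Y^{j-1}$ by removing every set $Y_{j,\pi,\rho}$ of measure less than $2^{-D}$. This removes measure at most $2^{-2r}$.

*The first rectangle.* We have $\mu(X^\ell)\ge1/4$ and $\nu(Y^\ell)\ge1-2^{-r-2}$. Choose a $\pi$-spread set $X\subseteq X^\ell$. By (E), applied to the empty pattern, some $(\pi,\rho)$ is consistent. The set $Y=\{y\in Y^\ell:y[\pi]=\rho\}$ has measure at least $2^{-r-1}\ge2^{-D}$. Thus, for $j=\ell$, there is a good rectangle
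$$X\times Y\subseteq\Delta_j\cap(X^{j-1}\times Y^{j-1}).\tag{6}$$

*Descent.* Suppose (6) holds, with pair $(\pi,\rho)$, and $f_j$ is not an input. Choose $\xi\in X$ by Lemma 4. For each predecessor $f_i$ we have $\xi\in X^i$, so (5) at step $i$ gives a pattern $\pi_i$.

These patterns and $\pi$ all agree with $\xi$. Their union $\pi'$ has size at most $(n+1)r\le k$. Extend $\rho$ to $\rho'$ by (E). By the choice of $\xi$, some $y\in Y$ has $y[\pi']=\rho'$.

The pair $(\xi,y)$ lies in $\Delta_i$ for some predecessor $f_i$. By (5), $y\in Y_{i,\pi_i,\rho_i}$, where $\rho_i$ is the restriction of $\rho'$. Since $y\in Y^i$, this set was not removed, so its measure is at least $2^{-D}$. Together with the spread set that defines $Y_{i,\pi_i}$, it forms a good rectangle satisfying (6) for $i<j$. Repeating the step, we reach an input. □

### 5.2 A small family of affine maps

Our aim is the following statement. It is essential that the family does not depend on $u^*$.

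**Proposition 4.** *There is a family $\mathcal T$ of $2^{O(r\log^4n)}$ affine maps $\mathbb R^d\to\mathbb R^N$ such that:*

1. *Every $T\in\mathcal T$ maps $(1-1/n)C_n$ into $\operatorname{conv}S_n$.*
2. *Let $u^*\in[-1,1]^d$, and let $X\times Y$ be good for $\mu_{u^*}$. Every open half-space containing $\chi(X\times Y)$ contains $T(u^*)$ for some $T\in\mathcal T$.*

We first treat the signs alone.

**Lemma 5.** *Let $v\in[-1,1]^I$ satisfy $u=\operatorname{av}(v)\in C_n$. Suppose that in each block $j$, a fraction $\theta_j\ge9/10$ of the entries lie within $1/3$ of $u_j/2$. Then $v\in\operatorname{conv}V$.*

*Proof.* For a vertex $\bar u$ of $C_n$, add $(\bar u_j-u_j)/(2\theta_j)$ to these entries of block $j$. The resulting vector $v^{\bar u}$ satisfies $\operatorname{av}(v^{\bar u})=\bar u$. Its modified entries have absolute value at most $\frac12+\frac13+\frac19<1$.

The polytope $\{v'\in[-1,1]^I:\operatorname{av}(v')=\bar u\}$ is a product of hypersimplices, and its vertices lie in $V$. Hence $v^{\bar u}\in\operatorname{conv}V$. Write $u$ as a convex combination of vertices $\bar u$. The same combination of the vectors $v^{\bar u}$ equals $v$. □

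**Lemma 6.** *There is a family $\mathcal L$ of $n^{O(r)}$ affine maps $\mathbb R^d\to\mathbb R^I$, each sending $(1-1/n)C_n$ into $\operatorname{conv}V$, with the following property. Let $u^*\in[-1,1]^d$ and $v\in[-1,1]^I$ satisfy $\|v-\hat u^*\|_2^2\le6r$. Then $v$ is a convex combination of points $L(u^*)$, using only maps $L\in\mathcal L$ whose $i$th coordinate is the constant $v_i$ whenever $|v_i|=1$.*

*Proof.* Take a Hadamard matrix whose order $N_0$ is the least power of 2 that is at least $|I|$, and index its first columns by $I$. Multiply its columns by independent random signs. By Hoeffding's inequality and a union bound, some outcome has all sums over an interval of a row bounded by $O(\sqrt{N_0\log N_0})=O(n^7\sqrt{\log n})$. Fix this matrix.

A map $L\in\mathcal L$ is specified by a set $J\subseteq I$ with $|J|\le96r$, a sign for each element of $J$, and a row $\eta$ of the matrix, or its negative, for each maximal interval of $I\setminus J$. On $J$, the map equals the chosen signs. On each interval, $L(u)_i=\hat u_i+\eta_i/4$. There are $n^{O(r)}$ such maps.

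For $u\in(1-1/n)C_n$, we have $L(u)\in[-1,1]^I$ and
$$\|\operatorname{av}(L(u))-u\|_1=O\big(d\,r\,n^7\sqrt{\log n}/k\big)\le1/n.$$
By (3), $\operatorname{av}(L(u))\in C_n$. Every entry outside $J$ meets the condition of Lemma 5, so $L(u)\in\operatorname{conv}V$.

Now put $\theta=v-\hat u^*$. Scan $I$ in order, adding up the numbers $\theta_i^2$. Whenever the sum exceeds $1/16$, put the current index in $J$ and reset the sum. Then $|J|\le96r$, and $J$ contains every $i$ with $|v_i|=1$.

Let $\theta'$ be the restriction of $\theta$ to a maximal interval of $I\setminus J$, extended by zeros. Expanding in the orthogonal rows gives
$$\theta'=\sum_\eta\frac{\langle\theta',\eta\rangle}{N_0}\,\eta,\qquad\sum_\eta\frac{|\langle\theta',\eta\rangle|}{N_0}\le\|\theta'\|_2\le\frac14.$$
On this interval, $\theta$ is therefore a convex combination of the vectors $\pm\eta/4$. Also, $v_J$ is a convex combination of sign vectors that agree with its entries $\pm1$. Taking the product of these combinations proves the lemma. □

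*Proof of Proposition 4.* Call a map *valid* if it satisfies (1). Put $\kappa=\lceil\log_2(q|E|)\rceil+2=O(\log n)$.

*Step 1: a random map.* Make the following uniform choices, independently apart from the stated dependence on $\pi$:

- a pattern $\pi$ of size at most $r$;
- tables $y^1,\dots,y^\kappa$;
- for each $\tau\in[\kappa]^3$, a pointer vector $p^\tau$ that agrees with $\pi$, and a map $L^\tau\in\mathcal L$.

Let $y^\tau$ be the table whose entries of color $i$ are taken from $y^{\tau_i}$, for $i=1,2,3$. Define
$$T(u)=\kappa^{-3}\sum_{\tau\in[\kappa]^3}\big(\chi_1(L^\tau(u),p^\tau)+\chi_2(y^\tau)\big).$$
The distribution of $T$ does not depend on $u^*$.

Fix $u^*$, a good rectangle $X\times Y$, and an open half-space $O\supseteq\chi(X\times Y)$. We will show that
$$\Pr[\,T\text{ is valid and }T(u^*)\in O\,]\ge\varepsilon_0,\qquad\varepsilon_0=2^{-O(r\log^4n)}.\tag{7}$$
With probability at least $2^{-D}$, the chosen pattern is that of the rectangle. Assume this, and let $(\pi,\rho)$ be the consistent pair, with domain $F$.

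*Step 2: the tables.* Apply Jensen's inequality once for each color, as in [9]. This gives
$$\Pr[\,y^\tau\in Y\text{ for all }\tau\,]\ge\nu(Y)^{\kappa^3}\ge2^{-D\kappa^3}.$$
Call a cell *constant* if $y^1,\dots,y^\kappa$ agree there, and put $D'=D\kappa^3+1$. The probability of at least $D'$ constant cells is at most $(q|E|2^{1-\kappa})^{D'}\le2^{-D'}$. So with probability at least $2^{-D'}$, all $y^\tau$ lie in $Y$ and fewer than $D'$ cells are constant. Assume this.

*Step 3: the pointers.* Let $U_p=\{v:(v,p)\in X\}$. Call $p$ *heavy* if $U_p$ has probability at least $2^{-4r}$ under the sign distribution of $\mu$. The signs of $\pi$ have probability at least $4^{-r}$, so
$$\mu(p\text{ is not heavy}\mid X)\le\frac{2^{-4r}}{2^{-r}4^{-r}}\le\frac14.$$

Reveal the vectors $p^\tau$ one at a time. Call a cell $(e,a)$ with $e\notin F$ *forbidden* if it is constant or is used by an earlier vector. Since $X$ is spread, a selector drawn from $\mu(\cdot\mid X)$ uses a forbidden cell with probability at most $2(D'+\kappa^3|E|)/q\le1/4$.

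Since $\mu(X\mid\Xi_\pi)\ge2^{-r}$, each $p^\tau$ is heavy and avoids the forbidden cells with conditional probability at least $2^{-r-1}$. Assume this for all $\tau$. Then
$$\text{the cells }(e,p^\tau_e),\text{ for }e\notin F\text{ and }\tau\in[\kappa]^3,\text{ are distinct and nonconstant.}\tag{8}$$

*Step 4: the signs.* Fix $\tau$. Let $\bar v$ be the conditional mean of $v$ on $U_{p^\tau}$, and put $\theta=\bar v-\hat u^*$. Jensen's inequality and Hoeffding's lemma give
$$2^{-4r}e^{\|\theta\|_2^2}\le\mathbb E\,e^{\theta^T(v-\hat u^*)}\le e^{\|\theta\|_2^2/2}.$$
Hence $\|\theta\|_2^2\le8r\ln2<6r$.

The vector $\bar v$ has the signs of $\pi$ on $o(F)$, and $\chi_1(\bar v,p^\tau)+\chi_2(y^\tau)\in O$. The complement of $O$ is convex. So Lemma 6 gives $L\in\mathcal L$ that is constantly equal to the signs of $\pi$ on $o(F)$ and satisfies
$$\chi_1(L(u^*),p^\tau)+\chi_2(y^\tau)\in O.$$
With probability at least $|\mathcal L|^{-\kappa^3}$, every $L^\tau$ has these two properties. Assume this. Then $T(u^*)\in O$.

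*Step 5: validity.* Let $u\in(1-1/n)C_n$. Each $L^\tau(u)$ is a convex combination of vectors in $V$, and these vectors must have the signs of $\pi$ on $o(F)$. It therefore suffices to show, for arbitrary such vectors $v^\tau$, that
$$\kappa^{-3}\sum_\tau\big(\chi_1(v^\tau,p^\tau)+\chi_2(y^\tau)\big)\in\operatorname{conv}S_n.\tag{9}$$
By consistency and Lemma 2, there are solutions $(v^\tau,w^\tau)$ of $\Phi$ with $w^\tau_F=\rho$.

For each $\tau$ and each $e\notin F$, of color $i$, permute the $\kappa$ values at the cell $(e,p^\tau_e)$ among the tables so that table number $\tau_i$ receives $w^\tau_e$. By (8), this is possible and no cell is permuted twice. Call the new tables $\tilde y^1,\dots,\tilde y^\kappa$, and form $\tilde y^\tau$ from them as before.

The pointers $p^\tau$ now read exactly $w^\tau$ from $\tilde y^\tau$. For $e\in F$, this holds because $y^\tau\in Y$. Thus every $\chi_1(v^\tau,p^\tau)+\chi_2(\tilde y^\tau)$ lies in $S_n$.

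Each coordinate of $\chi_2$ prescribes values at cells of distinct colors. Its average over $\tau$ is therefore the product of the frequencies of those values among the $\kappa$ tables. The permutations preserve these frequencies, so
$$\sum_\tau\chi_2(\tilde y^\tau)=\sum_\tau\chi_2(y^\tau).$$
This proves (9). Multiplying the probabilities proves (7), with
$$\varepsilon_0=2^{-D-D'}\big(2^{r+1}|\mathcal L|\big)^{-\kappa^3}.$$

*Step 6: a small family.* Replace every invalid outcome by the zero map, which is valid. This does not affect (7). The affine maps form a vector space of dimension $N(d+1)$, in which each set $\{T:T(u^*)\in O\}$ is an open half-space.

By the $\varepsilon$-net theorem [15], a finitely supported distribution on $\mathbb R^a$ has $O\big((a/\varepsilon)\log(2a/\varepsilon)\big)$ points in its support that meet every open half-space of probability at least $\varepsilon$. Taking $\varepsilon=\varepsilon_0$ gives $\mathcal T$. □

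### 5.3 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Choose $r=O(\log s\log n)$ so that $2^{r-2}$ is at least the length bound in Proposition 1. Since $s\le2^{\sqrt n}$, we have $r\le n$. With $\mathcal T$ from Proposition 4, define
$$R=\{u\in[-1,1]^d:\ T(u)\in Q\text{ for all }T\in\mathcal T\}.$$
Use a separate copy of the auxiliary variables for each $T$. This represents $R$ over $K^M\times\mathbb R_+^{2d}$, with $M=|\mathcal T|=s^{O(\log^5n)}$. Since $Q\supseteq\operatorname{conv}S_n$, Proposition 4(1) gives $(1-1/n)C_n\subseteq R$.

Suppose $u^*\in R\setminus(1+1/n)C_n$. Take $c$ and $X_0$ from Proposition 2, and put
$$Q_0=\operatorname{conv}\{T(u^*):T\in\mathcal T\}\subseteq Q.$$
By hypothesis, $c$ has a certificate of size $s$. Propositions 1 and 3 give an inequality violated throughout $\chi(X\times Y)$, for a good rectangle with $X\subseteq X_0$.

By Proposition 2, this inequality is not $c^Tx\le z^*-1$, so it is valid for $Q_0$. By Proposition 4(2), however, some $T(u^*)$ violates it. This contradiction proves (2). □

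*Proof of Theorem 1.* Suppose no such $c$ exists. Then Theorem 2 applies with $s=2^{n^{1/8}}$. A semidefinite formulation of size $m$ can be written as a linear matrix inequality of order at most $m$. Hence a set satisfying (2) has a representation of order at most
$$Mm+2d=2^{O(n^{1/8}\log^5n)}<2^{n^{1/7}},$$
contrary to Corollary 1. □

## 6 Remarks

The closing section of [23] uses a non-polyhedral integer hull to show that infinitely many subadditive functions may be needed. Theorem 1 gives a quantitative obstruction that is present even for $0/1$ polytopes: some individual function must be long, in the sense of Definition 3, whichever small semidefinite formulation is used.

Theorem 2 uses no property of $K$ beyond convexity. Any lower bound for lifts satisfying (2) over products of another cone therefore gives a corresponding bound on certificates over that cone.

The results have three limitations.

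1. The auxiliary variables are continuous. Formulations with additional integer variables are not covered.
2. The cuts of Definition 4 and the multipliers of Definition 3 involve only the original variables. Cuts in the auxiliary variables are covered when they are independent of the objective and counted in the formulation. Otherwise they are not covered.
3. The exponent $\delta$ is small, because $N$ is a large power of $n$. We have not tried to optimize it.

## 7 Appendix

*Proof of Theorem 3.* Let $S'$ be one of the three sets. It suffices to find an affine map $\iota(x)=Px+x_0$, with integral data, that has two properties:

- For integral $x$, we have $\iota(x)\in S'$ if and only if $x\in S_n$.
- For each integral $c$, there is an integral $c'$ with $P^Tc'=c$ and $\min_{S'}c'^Tx'=z^*+c'^Tx_0$.

Indeed, substituting $\iota(x)$ in a formulation $A'x'+B\omega\succeq_Kb'$ of $S'$ gives a formulation of $S_n$ of the same size, with $A=A'P$ and $b=b'-A'x_0$. Branch-and-cut proofs pull back under $\iota$. A function $g$ that is dual feasible for $c'$ satisfies $g(A'x')=c'^Tx'$ for all integral $x'$, by subadditivity applied to $\pm x'$. It is therefore dual feasible for $c$, has the same length, and satisfies $g(b)\ge g(b')-c'^Tx_0$. Theorem 1 then applies.

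Below, $W=2\|c\|_1+1$.

*Tours.* We use Karp's gadget [18]. Create nodes $a_1,\dots,a_N$, with $a_{N+1}=a_1$, and *direct* arcs $a_i\to a_{i+1}$. For each edge $e=ij$ of $G_n$, create four nodes $i_e^0,i_e^1,j_e^0,j_e^1$ and the arcs
$$i_e^0\to i_e^1,\qquad j_e^0\to j_e^1,\qquad i_e^0\leftrightarrow j_e^0,\qquad i_e^1\leftrightarrow j_e^1.$$
The graph $G_n$ has no isolated vertices. If $e_1,\dots,e_t$ are the edges at $i$, add the *chain* arcs $a_i\to i^0_{e_1}$, $i^1_{e_l}\to i^0_{e_{l+1}}$ for $l<t$, and $i^1_{e_t}\to a_{i+1}$.

A Hamiltonian cycle that enters a gadget at $i_e^0$ must leave it at $i_e^1$, since otherwise a node is stranded. So the cycle goes from $a_i$ to $a_{i+1}$ either directly or along the whole chain of $i$. Every gadget must be entered. Thus Hamiltonian cycles correspond bijectively to stable sets $x$, where $x_i=1$ indicates the direct arc.

The correspondence is affine. The chain arcs of $i$ have value $1-x_i$. The arcs $i_e^0\to j_e^0$ and $j_e^1\to i_e^1$ have value $x_j$, and the arc $i_e^0\to i_e^1$ has value $1-x_j$.

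Replace each node by a path of three cities, attaching incoming arcs to the first city and outgoing arcs to the third. This preserves the correspondence in an undirected graph, with value 1 on the new path edges. Give the remaining edges of the complete graph the value 0 in $\iota$ and the cost $W$. Give the direct edge of $i$ the cost $c_i$, and all other edges the cost 0.

*Cuts.* Add to $G_n$ a vertex 0 adjacent to all others. Put $\iota(x)_{0i}=x_i$, and $\iota(x)_{ij}=x_i+x_j$ for each edge $ij$ of $G_n$. Use the objective
$$\sum_ic_ix'_{0i}+W\sum_{ij}(x'_{0i}+x'_{0j}-x'_{ij}).$$
On a cut, the term for $ij$ equals $2Wx'_{0i}x'_{0j}$. So every optimal cut comes from a stable set.

*Knapsack.* Number the edges $e=ij$ of $G_n$ by $0,1,2,\dots$, and introduce a binary variable $t_e$ for each. Use the inequality
$$\sum_{e=ij}4^e(x_i+x_j+t_e)\le\sum_e4^e.$$
By uniqueness of base-4 expansions, equality holds exactly when $x_i+x_j+t_e=1$ for every edge. Define $\iota$ by $t_e=1-x_i-x_j$, and let the objective be $c^Tx$ minus $W$ times the left side. □
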